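# Admissible and First-Order Optimal Algorithms for A/B/n Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-budget best-arm identification with $K\ge3$ Bernoulli arms, within the class of algorithms whose error exponent is at least that of uniform sampling on every instance. Qin (2022) asked whether such a class has an instance-specific complexity, and Wang, Ariu and Proutiere (2024) settled the case of two arms. For every $K$, we determine the best exponent in the class to first order in the gap between the two best arms, the lower means being arbitrary. It equals the two-armed exponent times the value of an explicit linear program. A single algorithm in the class attains it near all two-way ties at once. This algorithm is also admissible: no algorithm improves on it on one instance without losing on another. The restriction to first order is necessary, since no member of the class is exactly optimal everywhere. Our main tool is a transformation that improves a given algorithm near ties and loses on no instance. It also shows that every consistent and stable algorithm that guarantees each arm a fixed fraction of the budget is inadmissible. This includes Successive Rejects and Sequential Halving.

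## 1. Introduction

A learner has $T$ pulls to spend on $K$ arms. Arm $k$ returns independent Bernoulli rewards with unknown mean $\mu_k$. Each pull may depend on earlier rewards and on external randomness, and at the end the learner names an arm $\hat\imath$. An algorithm specifies such a rule for every $T$.

Let $\Lambda$ be the set of instances $\mu\in(0,1)^K$ with a unique best arm, and let $p_{\mu,T}$ be the probability that $\hat\imath$ is not that arm. The *error exponent* of an algorithm $A$ is
$$e_A(\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}}.$$
Qin (2022) raised two questions about it, which we number as in Wang, Ariu and Proutiere (2024).

*Open problem 1.* Can uniform sampling be improved on some instance without a loss on any other?

*Open problem 2.* Does some natural class of algorithms contain a member whose exponent is the largest in the class on every instance?

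For the second question, Qin suggested the class $\mathcal U$ of algorithms that are at least as good as uniform sampling everywhere. Wang, Ariu and Proutiere (2024) proved that for $K=2$, all members of $\mathcal U$ have the same exponent. Uniform sampling is then both unimprovable and optimal in $\mathcal U$.

With three or more Gaussian arms, Imbens, Qin and Wager (2025) showed that batched elimination strictly improves on uniform sampling. This leaves open how large a free improvement can be, whether one algorithm can collect all of it, and whether the improved algorithms can be improved in turn.

**Contributions.** Let $K\ge3$.

(a) We find the best exponent in $\mathcal U$ to first order in the gap between the two best arms. One admissible member of $\mathcal U$ attains it near every two-way tie (Theorem 2.3). Thus Open problem 2 has a positive answer for $\mathcal U$ to first order. An analogous result holds with Successive Rejects as the baseline (Corollary 5.5).

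(b) No member of $\mathcal U$ is exactly optimal on all instances (Theorem 2.4). The exact form of Open problem 2 therefore has a positive answer for $\mathcal U$ if and only if $K=2$.

(c) We answer Open problem 1 for a whole class of baselines. Every consistent and stable algorithm with forced exploration can be improved at no loss (Theorem 2.5).

Results (a) and (b) extend to Gaussian rewards (Section 7).

## 2. Preliminaries and Main Results

### 2.1 Error exponents

Let $d$ be the Kullback–Leibler divergence between Bernoulli laws. For nonnegative weights $w$, put
$$D(w,\lambda,\mu)=\sum_kw_k\,d(\lambda_k,\mu_k).$$
An *allocation* is a vector of nonnegative weights with sum one. Distances between mean vectors are in the sup norm.

Let $z\ge\nu$ be the two largest coordinates of $\mu$, and define
$$G(\mu)=\min_y\tfrac12\big[d(y,z)+d(y,\nu)\big]=-\log\Big(\sqrt{z\nu}+\sqrt{(1-z)(1-\nu)}\Big).$$
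This is the exponent of a balanced A/B test between the two best arms. After $n$ pulls of each, the worse one has at least as many successes as the better one with probability at most $e^{-2nG(\mu)}$. Uniform sampling of all $K$ arms has exponent $2G(\mu)/K$ (Glynn and Juneja, 2004).

Let $C(\mu)$ be the common value of $d(y,z)$ and $d(y,\nu)$ at the point $y\in[\nu,z]$ where they agree. Taylor's formula gives
$$G(\mu)\sim C(\mu)\sim\frac{(z-\nu)^2}{8x(1-x)}\qquad\text{as } z,\nu\to x\in(0,1).\tag{1}$$

We say that $A$ *attains* a function $E$ if $e_A\ge E$ on $\Lambda$. So $\mathcal U$ is the set of algorithms that attain $2G/K$.

**Definition 2.1.** An algorithm $A$ is *admissible* if every algorithm that attains $e_A$ has exponent exactly $e_A$. It is *consistent* if $p_{\mu,T}\to0$ on $\Lambda$. It has *forced exploration* $\alpha>0$ if, for all large $T$, every run pulls every arm at least $\alpha T$ times.

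### 2.2 Ties

A *tie* is a vector $\lambda\in(0,1)^K$ whose maximum is reached by exactly two arms. These are its *leaders*, and the other arms are its *outsiders*. When one tie is in view, we number the arms so that $\lambda_1=\lambda_2=x$. Let $\mathrm{Alt}(\lambda)$ be the set of instances whose best arm is an outsider of $\lambda$.

The leaders' share of an allocation is $s(w)=w_1+w_2$. The allocation is *balanced* if $w_1=w_2$. The formula for $G$ increases when $\nu$ decreases, so
$$D(w,\lambda,\mu)\ge s(w)\,G(\mu)\quad\text{if $w$ is balanced and the best arm of $\mu$ is a leader.}\tag{2}$$

The next definition extends the stability notion of Wang, Ariu and Proutiere (2024) to $K$ arms. Write $N_k(T)$ for the number of pulls of arm $k$.

**Definition 2.2.** An algorithm is *stable* if, for each tie $\lambda$ and each leader $j$, there are instances $\pi^n\to\lambda$ with best arm $j$ such that
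$$\lim_{n}\limsup_{T}\big|\mathbb E_{\pi^n}[N_1(T)-N_2(T)]\big|/T=0 .$$

### 2.3 Main results

For a tie $\lambda$, define
$$s^*(\lambda)=\max\Big\{s(w):\ w\text{ a balanced allocation},\ \ D(w,\lambda,\mu)\ge\tfrac2KG(\mu)\ \ \forall\mu\in\mathrm{Alt}(\lambda)\Big\}.\tag{3}$$
This is a linear program in $w$. It gives the leaders as much as possible while each outsider keeps the protection that uniform sampling would give it. All limits $\mu\to\lambda$ below are taken within $\Lambda$.

**Theorem 2.3.** *Let $K\ge3$. There is an admissible algorithm $A^*\in\mathcal U$ such that, at every tie $\lambda$,*
$$\lim_{\mu\to\lambda}\frac{e_{A^*}(\mu)}{G(\mu)}=\lim_{\mu\to\lambda}\ \sup_{A\in\mathcal U}\frac{e_A(\mu)}{G(\mu)}=s^*(\lambda).$$
*Its limiting gain over uniform sampling is the factor*
$$\frac K2\,s^*(\lambda)\ \ge\ 1+\frac12\sum_{k\ge3}\frac{x-\lambda_k}{1-\lambda_k}\ >\ 1.\tag{4}$$

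The gain is linear in $K$ when the outsiders stay a fixed distance below the leaders.

**Theorem 2.4.** *Let $K\ge3$. No $A\in\mathcal U$ satisfies $e_A\ge e_{A'}$ for all $A'\in\mathcal U$.*

**Theorem 2.5.** *Let $K\ge3$. Every consistent and stable algorithm with forced exploration is inadmissible.*

Theorem 2.5 covers every elimination algorithm with a fixed schedule that starts with a phase of linear length on all arms, samples the survivors equally, and keeps at least two of them to the end. Examples are uniform sampling, Successive Rejects (Audibert et al., 2010), Sequential Halving (Karnin et al., 2013), and the improved designs of Imbens, Qin and Wager (2025).

## 3. Error Rate Near a Tie

We prove the upper bound in Theorem 2.3 for a general baseline.

**Definition 3.1.** A *benchmark* is a function $E_0:\Lambda\to(0,\infty)$ that is invariant under permutations of the arms, is attained by an algorithm with forced exploration, and has $s_0:=\sup_\Lambda E_0/G<\infty$.

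Given a benchmark, let $\mathcal W(\lambda)$ be the compact set of balanced allocations with $D(w,\lambda,\cdot)\ge E_0$ on $\mathrm{Alt}(\lambda)$. Let $s^*(\lambda)$ be the maximum of $s$ on this set. The benchmark $2G/K$ gives (3).

The next lemma is a standard change of measure. It also shows that $\mathcal W(\lambda)$ is nonempty, because an algorithm that attains $E_0>0$ is consistent.

**Lemma 3.2.** *Let $A$ be consistent and let $\lambda$ be a tie. There is an allocation $w$ such that $e_A(\mu)\le D(w,\lambda,\mu)$ whenever the best arm of $\mu$ is not 2. Moreover:*

(i) *If $A$ attains $E_0$, then averaging the first two coordinates of $w$ gives an element $\bar w$ of $\mathcal W(\lambda)$.*

(ii) *If $A$ is stable with forced exploration $\alpha$, then $w$ can be chosen balanced, with all $w_k\ge\alpha$.*

*Proof.* Take instances $\pi^n\to\lambda$ with best arm 2. The data-processing inequality (Garivier et al., 2019) gives
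$$\sum_k\mathbb E_{\pi^n}[N_k(T)]\,d(\pi^n_k,\mu_k)\ \ge\ d\big(\mathbb P_{\pi^n}(\hat\imath=2),\mathbb P_\mu(\hat\imath=2)\big)\ \ge\ \mathbb P_{\pi^n}(\hat\imath=2)\log\frac1{p_{\mu,T}}-\log2 .$$
Let $w^n$ be a limit point of $\mathbb E_{\pi^n}[N(T)]/T$. By consistency, $e_A(\mu)\le D(w^n,\pi^n,\mu)$. Let $w$ be a limit point of $(w^n)$.

For (i), both $E_0$ and $\mathrm{Alt}(\lambda)$ are invariant under exchanging arms 1 and 2. For (ii), use the sequence of Definition 2.2. ∎

**Proposition 3.3.** *At every tie $\lambda$,*
$$\limsup_{\mu\to\lambda}\ \sup_{A\text{ attains }E_0}\frac{e_A(\mu)}{G(\mu)}\le s^*(\lambda).$$

*Proof.* Let $\mu$ be close to $\lambda$, say with $\mu_1>\mu_2$. Form a tie $\lambda'$ by replacing $\mu_1$ and $\mu_2$ with the point $y$ that defines $C(\mu)$. Lemma 3.2 at $\lambda'$ gives
$$e_A(\mu)\le s(w)C(\mu)\le s^*(\lambda')C(\mu).$$
The constraints defining $\mathcal W$ are closed in $(w,\lambda)$, so $s^*$ is upper semicontinuous. Since $\lambda'\to\lambda$, the claim follows from (1). ∎

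## 4. Improving an Algorithm Near Ties

The program (3) only describes data that resemble one tie throughout the experiment. An algorithm must also handle data that resemble a tie for a while and then change. We do so by restarting.

Suppose a block of $tT$ pulls resembles a tie. If that event has probability at most about $e^{-tTE(\mu)}$ under every $\mu$, the block has already provided its share of the exponent $E$. The baseline can then be restarted with the remaining budget at no loss.

This reasoning fails for instances close to the tie. We therefore test successive blocks against growing neighborhoods. An instance close to one neighborhood lies well inside the next, so under that instance a restart is itself unlikely.

**Proposition 4.1.** *Let $E$ be attained by an algorithm $A$ with forced exploration. Let $\mathcal N$ be a nonempty compact set of ties with leaders 1 and 2. Let $w$ be a balanced allocation with positive coordinates, and let $\theta\in(0,1)$. Assume that*

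(a) *$E(\mu)\le\theta D(w,\lambda,\mu)$ for all $\lambda\in\mathcal N$ and $\mu\in\Lambda$;*

(b) *$E(\mu)\le\theta s(w)G(\mu)$ for all instances in a neighborhood of $\mathcal N$.*

*Then some algorithm with forced exploration attains $E$ and has exponent at least $\theta s(w)G$ on a neighborhood of $\mathcal N$.*

### 4.1 The algorithm

Let $\alpha$ be the forced exploration of $A$. Put $\kappa=\sqrt\theta$ and $t_i=\alpha(1-\alpha)^{i-1}$. Fix $M$ with $t_1+\dots+t_M\ge\kappa$. Write $\delta(y)$ for the distance from $y$ to $\mathcal N$.

We choose radii from the largest to the smallest. Take $\eta_{M+1}>0$ so small that $\{\delta\le\eta_{M+1}\}$ lies in $(0,1)^K$, arms 1 and 2 are the two best throughout this set, and (b) holds on it. For $i=M,\dots,0$, choose $\rho_i\in(0,\eta_{i+1}/2]$ such that
$$\delta(\mu)<\rho_i\ \Longrightarrow\ G(\mu)\le t_M\,(\min_kw_k)\,\eta_{i+1}^2/8.\tag{5}$$
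This is possible because $G$ is continuous and vanishes on $\mathcal N$. If $i\ge1$, use Lemma A.1 to choose $\eta_i\in(0,\rho_i]$ such that
$$\delta(y)\le\eta_i,\ \ \delta(\mu)\ge\rho_i\ \Longrightarrow\ D(w,y,\mu)\ge\kappa\min_{\lambda\in\mathcal N}D(w,\lambda,\mu).\tag{6}$$

**Algorithm 1.** Set $T_0=T$. For $i=1,\dots,M$:

1. Draw block $i$, which consists of $\lfloor\alpha w_kT_{i-1}\rfloor$ new pulls of each arm $k$. Let $Y_i$ be its vector of empirical means.
2. If $\delta(Y_i)\le\eta_i$, the block *passes*. Let $T_i$ be $T_{i-1}$ minus the size of the block, and continue.
3. Otherwise the block *fails*. Run $A$ from scratch with budget $T_{i-1}$, answering its first requests for each arm with the rewards of block $i$. Return its answer.

If all $M$ blocks pass, return whichever of arms 1 and 2 has more successes in these blocks. The remaining pulls are ignored.

In step 3, forced exploration ensures that $A$ uses every reward of the failed block. Hence Algorithm 1 respects the budget for large $T$. Its first block gives it forced exploration.

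### 4.2 Proof of Proposition 4.1

Fix $\mu$. For $0\le i\le M$, let $F_i$ be the event that exactly $i$ blocks pass and the answer is wrong. There are finitely many such events, so it suffices to bound the exponent of each. Block $l$ contains $t_lw_kT+O(1)$ pulls of arm $k$.

*Case 1: $\delta(\mu)<\rho_i$.* If $i<M$, block $i+1$ fails on $F_i$. Some coordinate of $Y_{i+1}$ then differs from its mean by at least $\eta_{i+1}/2$. By Hoeffding's inequality and (5), this has exponent at least $G(\mu)$.

If $i=M$, arms 1 and 2 are the two best under $\mu$. They have been pulled equally often, at least $\kappa s(w)T/2-O(1)$ times each. The exponent is therefore at least $\kappa s(w)G(\mu)$.

In both situations the exponent is at least $\theta s(w)G(\mu)$, which is at least $E(\mu)$ by (b).

*Case 2: $\delta(\mu)\ge\rho_i$.* For $l\le i$ we have $\eta_l\le\eta_i$. By Cramér's upper bound, (6) and (a), the event that block $l$ passes has exponent at least $t_l\kappa E(\mu)/\theta=t_lE(\mu)/\kappa$. The blocks are independent, so these exponents add. For $i=M$, their sum is at least $E(\mu)$.

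For $i<M$, generate block $i+1$ and the later rewards in advance. Consider the event that $A$, with the deterministic budget $T_i$, errs on these rewards. We drop the requirement that block $i+1$ fails. This event is independent of blocks $1,\dots,i$, and it is the error event of an ordinary run of $A$. Hence $F_i$ has exponent at least
$$\sum_{l\le i}t_lE(\mu)/\kappa+(1-\alpha)^iE(\mu)\ \ge\ E(\mu).$$

Thus Algorithm 1 attains $E$. If $\delta(\mu)<\rho_0$, Case 1 applies for every $i$, and the exponent is at least $\theta s(w)G(\mu)$. ∎

### 4.3 Proof of Theorem 2.5

We need an allocation that satisfies (a). The long-run proportions of the play-the-winner rule (Zelen, 1969) provide one.

**Lemma 4.2.** *For a tie $\lambda$, let $r_k=(1-x)/(1-\lambda_k)$. Then $D(r,\lambda,\mu)\ge2G(\mu)$ for every $\mu\in\Lambda$.*

*Proof.* Since $r_1=r_2=1$, the claim follows as in (2) when the best arm is a leader. Otherwise, let the outsider $k$ be best, with mean $z$. Let $\nu\ge\mu_1$ be the second largest mean, and let $y$ be the point of $[\nu,z]$ closest to $x$. Then
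$$2G(\mu)\le d(y,\nu)+d(y,z)\le d(x,\mu_1)+d(\min\{x,z\},z).$$
For $b<c<z$, convexity of $d(\cdot,z)$ gives $d(c,z)\le\frac{z-c}{z-b}\,d(b,z)$. Consequently, for all $b<c$ and all $z$,
$$d(\min\{c,z\},z)\le\frac{1-c}{1-b}\,d(b,z).\tag{7}$$
Apply this with $b=\lambda_k$ and $c=x$. ∎

*Proof of Theorem 2.5.* Let $A$ have forced exploration $\alpha$, and put $\sigma=1-(K-2)\alpha<1$. Given $\mu$, number its two best arms 1 and 2, in that order. Replace their means by the minimizer $y$ in the definition of $G$. Lemma 3.2(ii) at the resulting tie gives $e_A(\mu)\le\sigma G(\mu)$.

Now take the tie $\lambda=(x,x,\frac12,\dots,\frac12)$ and the allocation $w=r/\sum_kr_k$. For $x$ close to one, $s(w)>\sigma$. By Lemma 4.2, $D(w,\lambda,\cdot)\ge s(w)G$.

Proposition 4.1 therefore applies with $E=e_A$, $\mathcal N=\{\lambda\}$ and any $\theta\in(\sigma/s(w),1)$. The new algorithm attains $e_A$, and near $\lambda$ its exponent is at least $\theta s(w)G>\sigma G\ge e_A$. ∎

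## 5. An Admissible Algorithm That Is Optimal at All Ties

We now apply Proposition 4.1 repeatedly. The difficulty is that a gain near one tie raises $E$, which could invalidate (a) at another tie. We prevent this by keeping all the gains we claim below a common ceiling.

Say that $F:\Lambda\to[0,\infty)$ has *slack at* $(\lambda,w)$ if $w$ is a positive balanced allocation and, for some $\theta_0<1$,
$$F\le\theta_0D(w,\lambda,\cdot)\ \text{ on }\Lambda,\qquad\limsup_{\mu\to\lambda}F(\mu)/G(\mu)\le\theta_0s(w).$$

**Definition 5.1.** A tie $\lambda$ is *free* for the benchmark $E_0$ if there are $\theta_0<1$ and a positive balanced allocation $w^0$ such that $s(w^0)>s_0$ and $E_0\le\theta_0D(w^0,\lambda,\cdot)$ on $\mathrm{Alt}(\lambda)$.

By (2), $E_0$ has slack at any such pair $(\lambda,w^0)$.

**Theorem 5.2.** *For every benchmark $E_0$, there is an admissible algorithm $A^*$ that attains $E_0$ and satisfies*
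$$\lim_{\mu\to\lambda}e_{A^*}(\mu)/G(\mu)=s^*(\lambda)\quad\text{at every free tie }\lambda.$$

The proof uses two lemmas, both proved in Appendix A.

**Lemma 5.3.** *Suppose $F$ has slack at $(\lambda,w)$. Let $\mathcal N$ be the set of ties in a sufficiently small closed ball around $\lambda$. Then $F$ satisfies conditions (a) and (b) of Proposition 4.1 for some $\theta<1$.*

**Lemma 5.4.** (i) *If $E_1\le E_2\le\cdots$ are each attained by some algorithm, then so is $\sup_mE_m$.* (ii) *Every function attained by some algorithm is attained by an admissible one.*

### 5.1 Proof of Theorem 5.2

Let $\mathcal T$ be the set of free ties. By Lemma 5.3, it is open in the set of all ties. Call $(\lambda,w)$ an *optimal pair* if $\lambda\in\mathcal T$, $w\in\mathcal W(\lambda)$ and $s(w)=s^*(\lambda)$. Since $s^*>s_0$ on $\mathcal T$, (2) shows that every optimal pair satisfies
$$D(w,\lambda,\cdot)\ge E_0\quad\text{on all of }\Lambda.\tag{8}$$

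*Step 1: $s^*$ is continuous on $\mathcal T$.* Let $(\lambda,w^*)$ be optimal and let $w^0$ be as in Definition 5.1. For $\varepsilon\in(0,1)$, put $w^\varepsilon=(1-\varepsilon)w^*+\varepsilon w^0$. This allocation also satisfies Definition 5.1, so $E_0$ has slack at $(\lambda,w^\varepsilon)$.

By Lemma 5.3, $w^\varepsilon\in\mathcal W(\lambda')$ for all ties $\lambda'$ near $\lambda$. Hence $s^*(\lambda')\ge(1-\varepsilon)s^*(\lambda)$ there. Upper semicontinuity was noted in Proposition 3.3.

*Step 2: the ceiling.* We may assume that $\mathcal T$ is nonempty, since otherwise Lemma 5.4(ii) suffices. Define
$$\Phi(\mu)=\inf\{D(w,\lambda,\mu):(\lambda,w)\text{ is an optimal pair}\}.$$
We claim that
$$\lim_{\mu\to\lambda}\Phi(\mu)/G(\mu)=s^*(\lambda)\qquad(\lambda\in\mathcal T).\tag{9}$$
Replacing the two best means of $\mu$ by the minimizer in $G$ gives a tie $\lambda'\to\lambda$ with $\Phi(\mu)\le s^*(\lambda')G(\mu)$. This proves the upper bound.

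For the lower bound, let $\mu^n\to\lambda$. Choose optimal pairs with
$$D(w^n,\lambda^n,\mu^n)\le\Phi(\mu^n)+G(\mu^n)/n.$$
The right side tends to zero. So any limit point $(y,w)$ of $(\lambda^n,w^n)$, with $y\in[0,1]^K$, has $D(w,y,\lambda)=0$. By (8), it also has $D(w,y,\cdot)\ge E_0>0$ on $\Lambda$.

If some $w_k$ were zero, raising coordinate $k$ of $\lambda$ above $x$ would give an instance at which $D(w,y,\cdot)$ vanishes. So all $w_k$ are positive, and hence $y=\lambda$.

Thus $\lambda^n\to\lambda$. For large $n$, (2) gives $D(w^n,\lambda^n,\mu^n)\ge s^*(\lambda^n)G(\mu^n)$. Step 1 completes the proof of (9).

*Step 3: slack below the ceiling.* Let $F_m=\max\{E_0,(1-1/m)\Phi\}$. Fix $\lambda\in\mathcal T$ and $\varepsilon<1/m$. The allocation $w^\varepsilon$ of Step 1 satisfies
$$D(w^\varepsilon,\lambda,\cdot)\ge(1-\varepsilon)\Phi,\qquad s(w^\varepsilon)\ge(1-\varepsilon)s^*(\lambda).$$
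By (9), the function $(1-1/m)\Phi$ has slack at $(\lambda,w^\varepsilon)$. So does $E_0$, and therefore so does $F_m$.

*Step 4: iteration.* Take compact sets $\mathcal T_1\subset\mathcal T_2\subset\cdots$ with union $\mathcal T$. Starting from $E_0$, we construct functions $E_m$, each attained with forced exploration, such that
$$E_{m-1}\le E_m\le F_m,\qquad E_m=F_m\ \text{ on a neighborhood of }\mathcal T_m.$$

By Step 3 and Lemma 5.3, $\mathcal T_m$ is covered by finitely many compact sets $\mathcal N$ for which $F_m$ satisfies (a) and (b). Each has its own leaders, $w$ and $\theta$. We process these sets one at a time, beginning with $E=E_{m-1}$.

The current function satisfies $E\le F_m$, so Proposition 4.1 applies to it. The resulting algorithm has forced exploration and attains $E$. Near $\mathcal N$, its exponent is at least $\theta s(w)G\ge F_m$. We may therefore raise $E$ to $F_m$ on a neighborhood of $\mathcal N$ and leave it unchanged elsewhere. After the last set, we have $E_m$.

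*Step 5: the limit.* By Lemma 5.4, an admissible algorithm $A^*$ attains $\sup_mE_m\ge E_0$. If $\lambda\in\mathcal T_m$, then (9) gives
$$\liminf_{\mu\to\lambda}e_{A^*}(\mu)/G(\mu)\ge(1-1/m)\,s^*(\lambda).$$
Let $m\to\infty$, and use Proposition 3.3 for the reverse inequality. ∎

### 5.2 Proof of Theorem 2.3

Take $E_0=2G/K$, so that $s_0=2/K$. At any tie, the weights of Lemma 4.2 have sum $R<K$. The allocation $w^0=r/R$ satisfies $s(w^0)=2/R>s_0$ and $E_0\le(R/K)D(w^0,\lambda,\cdot)$. So every tie is free. Theorem 5.2 and Proposition 3.3 give the two limits.

Next, give each outsider $k$ the weight $r_k/K$, and split the rest equally between the leaders. This allocation is at least $r/K$ in every coordinate, so it lies in $\mathcal W(\lambda)$. Hence $s^*(\lambda)\ge1-\sum_{k\ge3}r_k/K$, which is (4). ∎

### 5.3 Successive Rejects

Put $L=\frac12+\sum_{j=2}^K\frac1j$ and $n_j=1/(jL)$. Wang, Tzeng and Proutiere (2023) and Wang, Ariu and Proutiere (2024) together show that Successive Rejects has exponent
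$$e_{SR}(\mu)=\min_{2\le j\le K}n_j\Gamma_j(\mu).$$
Here $\Gamma_j(\mu)$ is the infimum of $\sum_{i\in J}d(y_i,\mu_i)$ over sets $J$ of $j$ arms that contain the best arm $b$, and over $y$ with $y_b=\min_{i\in J}y_i$. Since $\Gamma_2=2G$, the function $e_{SR}$ is a benchmark with $s_0\le1/L$.

**Corollary 5.5.** *Some admissible algorithm attains $e_{SR}$ and has the following property. Near every tie whose outsiders have distinct means, it is strictly better than Successive Rejects, and it is first-order optimal among all algorithms that attain $e_{SR}$.*

*Proof.* It suffices to show that such a tie is free. Order it as $\lambda_1=\lambda_2>\lambda_3>\dots>\lambda_K$. Choose $q<1$ that is at least $(K-1)/K$ and at least $(1-\lambda_{k-1})/(1-\lambda_k)$ for every $k\ge3$. Let $v=(n_2,n_2,qn_3,\dots,qn_K)$. The sum of $v$ is less than one, and $v_i\ge n_k$ whenever $k\ge3$ and $i<k$.

Suppose the best arm of $\mu$ is $k\ge3$. In $\Gamma_k$, take $J=\{1,\dots,k\}$, $y_i=\lambda_i$ for $i<k$, and $y_k=\min\{\lambda_{k-1},\mu_k\}$. By (7),
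$$e_{SR}(\mu)\le n_k\sum_{i<k}d(\lambda_i,\mu_i)+qn_k\,d(\lambda_k,\mu_k)\le D(v,\lambda,\mu).$$
Normalizing $v$ gives the allocation required by Definition 5.1. ∎

## 6. No Algorithm Is Exactly Optimal

In this section, $E_0=2G/K$. We show that first-order optimality leaves no gain on some instance, although a gain is possible on any given instance.

**Proposition 6.1.** *Let $A\in\mathcal U$ satisfy $\liminf_{\mu\to\lambda}e_A(\mu)/G(\mu)\ge s^*(\lambda)$ at a tie with $x>1/2$. Then $e_A(\mu)=2G(\mu)/K$ for some $\mu\in\Lambda$.*

*Proof.* Take $w$ and $\bar w$ from Lemma 3.2. Along $\mu=(x+t,x-t,\lambda_3,\dots,\lambda_K)$ with $t\downarrow0$, we have $D(w,\lambda,\mu)/G(\mu)\to s(w)$. Hence $s(\bar w)=s^*(\lambda)$.

Every outsider has positive weight in $\bar w$. Otherwise, raising its mean above $x$ would violate a constraint of (3).

Let $\theta\le1$ be the supremum of $E_0/D(\bar w,\lambda,\cdot)$ over $\mathrm{Alt}(\lambda)$. If $\theta<1$, the allocation $\theta\bar w+(1-\theta)(\frac12,\frac12,0,\dots,0)$ is feasible and has a larger share than $\bar w$. So $\theta=1$.

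A maximizing sequence cannot approach the boundary of the cube. If it did, $D(\bar w,\lambda,\mu)$ and hence $G(\mu)$ would tend to infinity. The two best means would then satisfy $z\to1$ and $\nu\to0$. Both leaders have means at most $\nu$, and $s^*(\lambda)\ge2/K$. Therefore
$$E_0(\mu)\le\frac1K\log\frac1\nu+o(1),\qquad D(\bar w,\lambda,\mu)\ge\frac2K\Big(x\log\frac1\nu-\log2\Big).$$
The ratio would be at most $1/(2x)+o(1)$, a contradiction.

So the sequence has a limit point $\mu\in(0,1)^K$. An outsider has the largest mean in $\mu$, so $\mu\ne\lambda$. Thus $E_0(\mu)=D(\bar w,\lambda,\mu)>0$, and $\mu\in\mathrm{Alt}(\lambda)$.

Let $\mu'$ be $\mu$ with its first two coordinates exchanged. The numbers $D(w,\lambda,\mu)$ and $D(w,\lambda,\mu')$ are both at least $E_0(\mu)$, and their average is $E_0(\mu)$. Hence $e_A(\mu)\le D(w,\lambda,\mu)=E_0(\mu)$. ∎

The next proof uses curtailment, an idea of Bechhofer and Kulkarni (1982).

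**Lemma 6.2.** *For each $\mu\in\Lambda$, some $A\in\mathcal U$ has $e_A(\mu)>2G(\mu)/K$.*

*Proof.* Let $n=\lfloor T/K\rfloor$ and $b=\lfloor\varepsilon n\rfloor$, with $0<\varepsilon<1/K$. Pull each arm $n-(K-1)b$ times. If some arm trails another by more than $Kb$ successes, drop it and bring the others to $n+b$ pulls. Otherwise bring all arms to $n$ pulls. In either case, return a remaining arm with the most successes. Both branches use $Kn$ pulls.

In the first branch, the dropped arm could not have won after $n+b$ pulls. So the answer is that of uniform sampling with $n+b$ pulls per arm, and this branch has error exponent at least $(1+\varepsilon)2G/K$. In the second branch, the answer is that of uniform sampling with $n$ pulls per arm. Hence $A\in\mathcal U$.

In the second branch, the final empirical means also lie within $2K\varepsilon$ of each other. Cramér's bound on the exponent of this event tends, as $\varepsilon\to0$, to
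$$\frac1K\min_y\sum_kd(y,\mu_k).$$
This exceeds $2G(\mu)/K$. Indeed, the unique minimizer in $G$ lies strictly between the two best means, so it differs from the third. Take $\varepsilon$ small. ∎

*Proof of Theorem 2.4.* Such an algorithm would attain $e_{A^*}$. By Proposition 6.1, it would have the exponent of uniform sampling on some instance. Lemma 6.2 gives a member of $\mathcal U$ that is strictly better there. ∎

## 7. Gaussian Rewards

Now let the rewards be $N(\mu_k,1)$, with $\mu\in\mathbb R^K$. Then $d(a,b)=(a-b)^2/2$ and $G=C=\Delta^2/8$, where $\Delta$ is the gap between the two best means. Let $u=\frac12\big(1-\sqrt{1-2/K}\big)$, so that $u(1-u)=1/(2K)$.

**Theorem 7.1.** *Theorem 2.4, and Theorem 2.3 without (4), hold for Gaussian rewards. If the outsiders' gaps $x-\lambda_k$ are within a factor two of each other, then*
$$s^*(\lambda)=1-(K-2)u>\tfrac12.$$

At these ties, which include all ties when $K=3$, the gain over uniform sampling exceeds $K/4$.

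*Proof.* *The value of the program.* Fix an outsider $k$. Take $\mu_k=(1-w_k)t$ and all other means equal to $-w_kt$. Then
$$D(w,\lambda,\mu)/E_0(\mu)\to2Kw_k(1-w_k)\qquad(t\to\infty).\tag{10}$$
So every feasible allocation has $w_k\ge u$.

Conversely, give every outsider the weight $u$, and split the rest equally between the leaders. Since $(K-2)u<1/2$, the condition on the gaps puts each outsider below the $w$-weighted mean of $\lambda$. Let $k$ be the best arm of $\mu$. Then $\mu_k-\lambda_k$ exceeds the $w$-weighted mean of the other differences $\mu_j-\lambda_j$ by at least $\Delta$. Jensen's inequality gives $D(w,\lambda,\mu)\ge u(1-u)\Delta^2/2=E_0(\mu)$.

*Every tie is free.* Keeping only the terms of the leaders and of the best arm $k\ge3$ gives
$$D(w,\lambda,\mu)\ge\frac{\Delta^2}{2\,(1/w_k+1/s(w))}.$$
At the uniform allocation, this is $\frac43E_0(\mu)$. Moving a little weight to the leaders yields the allocation required by Definition 5.1.

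*The construction.* The proofs of Propositions 3.3 and 4.1 and of Theorem 5.2 carry over with two changes. Gaussian tail bounds replace Hoeffding's inequality, which the constant in (5) allows. In Step 2, all optimal allocations have coordinates at least $u$, so $\lambda^n\to\lambda$ follows directly. Appendix A treats both models.

*No exact optimum.* Suppose $A\in\mathcal U$ is first-order optimal at a tie with equal outsiders. As in Proposition 6.1, its allocation in Lemma 3.2 has $s(w)=s^*(\lambda)$. So $w_k=u$ for each outsider, and (10) gives $\inf_\Lambda e_A/E_0=1$. On the other hand, Imbens, Qin and Wager (2025, Section 3) give a two-batch design with exponent at least $c\Delta^2$ on all instances, for a constant $c>1/(4K)$. The algorithm $A$ does not attain that exponent. ∎

## 8. Related Work and Discussion

### 8.1 The open problems of Qin (2022)

Degenne (2023) and Goldberger (2026) show that a class containing all static algorithms has no universally optimal member. This holds for two Bernoulli arms, and for $K\ge3$ in every regular one-parameter natural exponential family. Their results do not decide the question for $\mathcal U$, which does not contain all static algorithms. Theorems 2.3 and 2.4 decide it for Bernoulli rewards, and Theorem 7.1 does so for Gaussian rewards.

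### 8.2 Fixed-budget best-arm identification

The closest earlier result for $K\ge3$ is the inadmissibility of uniform sampling for Gaussian arms (Imbens, Qin and Wager, 2025). Li and Wan (2026) study gains from mixing uniform exploration with allocation tracking. Khair and Komiyama (2026) optimize the schedule of Successive Rejects among deterministic schedules. Our optimality and admissibility statements are against all adaptive algorithms.

Bounding exponents by one allocation per alternative instance is an established method (Kaufmann et al., 2016; Komiyama et al., 2022; Degenne, 2023). The new step is the converse at ties. Proposition 4.1 turns a strictly feasible allocation into an algorithm, and the ceiling in Section 5 makes these improvements compatible.

### 8.3 A/B testing

The idea of examining what a global guarantee forces near a tie comes from Wang, Ariu and Proutiere (2024). With two arms, it forces the equal split. With more arms, it leaves a convex set of allocations, and (3) selects the best of them.

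## 9. Conclusion

With three or more arms, the algorithms that never lose to uniform sampling have a first-order complexity, given by (3), and an admissible algorithm attains it. They have no exact complexity. For Bernoulli rewards, the standard elimination algorithms can all be improved at no loss.

These results have two limits. Algorithm 1 is explicit, but $A^*$ comes from a limiting argument and is not a practical procedure. Also, we do not identify its exponent away from ties or quantify the convergence in Theorem 2.3.

## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Bechhofer, R. E., and Kulkarni, R. V. (1982). Closed adaptive sequential procedures for selecting the best of $k\ge2$ Bernoulli populations. *Statistical Decision Theory and Related Topics III*.
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
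- Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*.
- Glynn, P., and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Imbens, G., Qin, C., and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
- Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Khair, M., and Komiyama, J. (2026). Rethinking Successive Rejects algorithms. arXiv:2610.22051.
- Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
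- Li, Z., and Wan, Y. (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- Qin, C. (2022). Open problem: optimal best arm identification with fixed budget. *COLT*.
- Wald, A. (1950). *Statistical Decision Functions*. Wiley.
- Wang, P.-A., Ariu, K., and Proutiere, A. (2024). On universally optimal algorithms for A/B testing. *ICML*. arXiv:2308.12000.
- Wang, P.-A., Tzeng, R.-C., and Proutiere, A. (2023). Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*.
- Zelen, M. (1969). Play the winner rule and the controlled clinical trial. *JASA*.

## Appendix A. Technical Lemmas

**Lemma A.1.** *Let $\mathcal N$ be a compact set of mean vectors, $w$ a positive allocation, $\rho>0$ and $\kappa<1$. There is $\eta>0$ such that $D(w,y,\mu)\ge\kappa D(w,\lambda,\mu)$ whenever $\lambda\in\mathcal N$, $\|y-\lambda\|\le\eta$ and $\|\mu-\lambda\|\ge\rho$.*

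*Proof.* For small $\eta$, all coordinates of $y$ and $\lambda$ lie in a fixed interval $[c,1-c]$. For $a$ in this interval and any $m\in(0,1)$,
$$\partial_ad(a,m)=\operatorname{logit}a-\operatorname{logit}m,\qquad d(a,m)\ge c\,|\operatorname{logit}m|-\log2 .$$
Hence, for a constant $c'$ that does not depend on $\mu$,
$$|D(w,y,\mu)-D(w,\lambda,\mu)|\le c'\eta\,\big(1+D(w,\lambda,\mu)\big).$$
The same bound holds for Gaussian rewards, where $\partial_ad(a,m)=a-m$. In both models, $D(w,\lambda,\mu)\ge(\min_kw_k)\rho^2/2$. The claim follows for small $\eta$. ∎

*Proof of Lemma 5.3.* Fix $\theta\in(\theta_0,1)$. Choose $\rho$ such that, within distance $\rho$ of $\lambda$, the leaders are the two best arms and $F\le\theta s(w)G$. This gives (b) when the radius of $\mathcal N$ is less than $\rho$. By (2), it also gives (a) for $\|\mu-\lambda\|<\rho$. For the other instances, (a) follows from Lemma A.1, applied to $\{\lambda\}$ with $\kappa=\theta_0/\theta$, once the radius of $\mathcal N$ is small enough. ∎

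*Proof of Lemma 5.4.* The argument is a complete-class argument in the style of Wald (1950). Put $e_T(\mu)=T^{-1}\log(1/p_{\mu,T})$, and let $\mu,\mu'$ have the same best arm.

For Bernoulli rewards, bounding the likelihood ratio of each reward gives
$$|e_T(\mu)-e_T(\mu')|\le\max_k\max\Big\{\Big|\log\frac{\mu_k}{\mu'_k}\Big|,\ \Big|\log\frac{1-\mu_k}{1-\mu'_k}\Big|\Big\}.$$
For Gaussian rewards, let $h=\|\mu-\mu'\|$ and $q>1$. The $q$-th moment of the likelihood ratio is at most $\exp(q(q-1)Th^2/2)$. Hölder's inequality gives
$$e_T(\mu')\ge(1-1/q)\,e_T(\mu)-(q-1)h^2/2.$$
Optimizing over $q$ yields $|\sqrt{e_T(\mu)}-\sqrt{e_T(\mu')}|\le h/\sqrt2$.

In either model, if one of the two values is infinite then so is the other. Thus the functions $\arctan e_T$ are equicontinuous on $\Lambda$, over all algorithms and all budgets. In particular, $\arctan e_A$ is continuous.

(i) Let $A_m$ attain $E_m$, and let compact sets $\Lambda_m$ increase to $\Lambda$. By equicontinuity and a finite cover, there is $T_m$ such that $A_m$ satisfies
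$$\arctan e_T\ge\arctan e_{A_m}-1/m\quad\text{on }\Lambda_m,\ \text{ for all }T\ge T_m.$$
Take the $T_m$ strictly increasing, and use $A_m$ when $T_m\le T<T_{m+1}$. This algorithm attains $\sup_mE_m$.

(ii) Let $(\mu^i)$ be dense in $\Lambda$, and put $\Psi(A)=\sum_i2^{-i}\arctan e_A(\mu^i)$. Start from an algorithm $A_1$ that attains the given function. Among the algorithms that attain $e_{A_m}$, choose $A_{m+1}$ with $\Psi$ within $1/m$ of the supremum. By (i), some algorithm $A_\infty$ attains every $e_{A_m}$.

If $A'$ attains $e_{A_\infty}$, then for every $m$,
$$\Psi(A')\le\Psi(A_{m+1})+1/m\le\Psi(A_\infty)+1/m.$$
So $e_{A'}=e_{A_\infty}$ at every $\mu^i$, and hence everywhere by continuity. Thus $A_\infty$ is admissible. ∎
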